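# Containment Control of Linear Multi-Agent Systems on Leader-Rooted Directed Graphs Using Lipschitz Controllers: Solvability and the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how accurately continuous controllers of finite gain can keep stabilizable linear followers near the convex hull of leaders with unknown bounded inputs. The graph is fixed and directed, its weights are normalized, and every follower is reachable from a leader. It is shown that one static, globally Lipschitz controller keeps the containment error bounded on all such graphs if and only if the agents have no exponentially unstable mode. In that case, suppose the agents are not already asymptotically stable, and let $m$ be the size of their largest Jordan block on the imaginary axis. For every $\delta>0$, a static controller designed without knowledge of the graph gives an ultimate error of order $H^{m+\delta}$ with follower inputs of order $H^{\delta}$. Here $H$ is the largest mean time that a random walk on the graph needs to reach a leader. The exponent $m$ cannot be lowered by local controllers with a fixed Lipschitz constant, even if they are dynamic, communicate, and are tuned to the graph. For detectable agents, the same bounds are attained from relative outputs alone, without communication.

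## 1 Introduction

In cooperative control, a group of agents pursues a common objective using information from neighbors only [1]. When several agents act as leaders, a natural objective is containment: the followers should stay in, or close to, the convex hull of the leaders [2, 3].

Li, Duan, Ren and Feng [4] studied containment for general linear agents whose leaders have nonzero bounded inputs. To avoid chattering they used continuous controllers, and they proved ultimate boundedness of the containment error when the follower subgraph is undirected. Their static controller needs a Laplacian eigenvalue and a bound on the leaders' inputs. Their adaptive controller needs neither. Adaptive designs were later obtained for directed graphs, either by exchanging controller states, as in [5], or without such an exchange for minimum-phase agents of relative degree one, as in [6]. These designs meet a larger network or a tighter tolerance by raising the gain. However, the device imperfections that cause chattering also limit the usable gain. This raises the question of what a continuous controller can achieve when its gain is bounded once and for all.

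For linear controllers with fixed gains, the known answers are largely negative. Neutrally stable agents can be synchronized on every connected graph [7]. But a string of double integrators with identical controllers amplifies the leader's motion exponentially [8, 9]. Moreover, no fixed linear static gain stabilizes integrator chains of order two or higher on all directed graphs, a phenomenon called scale fragility [10]. Known remedies use additional signaling between agents [11, 12]. For nonlinear controllers, Hao and Barooah [13] observed in simulations that saturation reduces the amplification on directed trees, and they left the scaling laws open. Farnam and Sarlette [14] proved polynomial lower bounds for discrete-time strings.

This paper determines the optimal growth exponent of the containment error under a gain bound. Compared with the works above, it makes three contributions.

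First, for stabilizable agents without exponentially unstable modes, we construct one static, globally Lipschitz controller that works on every fixed, leader-rooted directed graph with normalized weights. It uses no adaptation, no communication and no global information. Its ultimate error is $O(H^{m+\delta})$, where $\delta>0$ is chosen by the designer. For a directed string of $M$ double integrators, this replaces exponential growth by $O(M^{2+\delta})$. To our knowledge, no polynomial bound valid on all such graphs was known for a fixed Lipschitz controller without communication, even for double integrators.

Second, we show that both the exponent and the class of agents are optimal. If some follower is $D$ links away from the leaders, any local controllers with a given Lipschitz constant have a worst-case error at least of order $D^m$. With an exponentially unstable mode, this error is exponential in $D$. We also show that, for triple integrators, no locally Lipschitz static controller can replace ultimate boundedness by global asymptotic stability on all graphs.

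Third, if the agents are also detectable, the upper bounds hold with relative outputs only. No condition on zeros or relative degree is needed.

Section 2 collects preliminaries. Section 3 formulates the problem and proves the limitations. Sections 4 and 5 treat state feedback and output feedback. Section 6 gives an example, and Section 7 concludes the paper.

## 2 Mathematical Preliminaries

### 2.1 Notations

The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and a dot between vectors denotes the inner product. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on the agent model, the design integers $s,p$ of Section 4, and the observer gain of Section 5. Further dependence is stated or shown by subscripts. **No such constant depends on the graph, the leaders' inputs or the initial state.**

### 2.2 Graph Theory

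The graph has followers $\mathcal F=\{1,\dots,M\}$, leaders $\mathcal R=\{M+1,\dots,N\}$, and constant weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$. Leaders have no neighbors.

**Assumption 1.** Every follower is reachable from some leader by a directed path, and $\sum_j a_{ij}\le1$ for all $i\in\mathcal F$.

Each follower can enforce the second condition by scaling its own weights. The Laplacian has entries $\mathcal L_{ii}=\sum_ja_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $i\neq j$. Write its first $M$ rows as $[\mathcal L_1\ \ \mathcal L_2]$, with $\mathcal L_1$ square.

The matrix $I-\mathcal L$ defines a random walk that is absorbed at the leaders. Hence $\mathcal L_1^{-1}=\sum_{n\ge0}(I-\mathcal L_1)^n$ is entrywise nonnegative, and $-\mathcal L_1^{-1}\mathcal L_2$ is row stochastic. The largest mean absorption time is

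$$H=\max_{i}\sum_j(\mathcal L_1^{-1})_{ij}.$$

The *depth* of an agent is the length of a shortest path to it from a leader, and $D$ is the largest depth. Thus $H\ge D\ge1$. If every follower places total weight one on neighbors of smaller depth, then $H=D$.

**Lemma 1.** For every $k\in\mathcal F$, there is a nonnegative vector $\pi\in\mathbf R^M$ with $\pi_k\ge1$, $\sum_i\pi_i\le2H$, and $\nu:=\mathcal L_1^T\pi\ge\pi/(2H)$ entrywise.

**Proof.** Let $\pi^T$ be row $k$ of $\sum_{n\ge0}(2H)^{-n}\mathcal L_1^{-n-1}$. Its sum is at most $\sum_n(2H)^{-n}H^{n+1}=2H$. The vector $\nu-\pi/(2H)$ is the $k$-th unit vector. Finally, $1\le\nu_k\le\mathcal L_{kk}\pi_k\le\pi_k$. ∎

### 2.3 Two Inequalities

For an even integer $p\ge4$, a vector $v$ and a number $b\ge0$, let

$$\phi(v)=|v|^{p-2}v,\qquad \psi(v,b)=(|v|+b)^{p-2}b^2 .$$

Functions of this kind are standard in the theory of the $p$-Laplacian [15]. The function $\psi$ is increasing and convex in $b$, and is comparable to $|v|^{p-2}b^2+b^p$. Also, $\psi(v,b+b')\le K[\psi(v,b)+\psi(v,b')]$, and $\psi(v,\tau b)\le\tau^2\psi(v,b)$ for $0\le\tau\le1$.

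**Lemma 2.**

(a) $\phi(v)\cdot(v-v')\ge(|v|^p-|v'|^p)/p+c\,\psi(v,|v-v'|)$.

(b) If $|v-v'|\le b$, $b'\ge0$ and $\theta>0$, then $|\phi(v)-\phi(v')|\,b'\le\theta\psi(v,b)+K_\theta\psi(v,b')$. The same holds with $\theta$ and $K_\theta$ interchanged.

**Proof.** The Hessian of $|v|^p/p$ is at least $|v|^{p-2}I$. By homogeneity and compactness, $\int_0^1(1-t)|v+th|^{p-2}dt\ge c(|v|+|h|)^{p-2}$. Taylor's formula then gives (a).

In (b), the left side is at most $K(|v|+b+b')^{p-2}bb'$, which is symmetric in $b$ and $b'$. For $\tau\in(0,1)$, this is at most $K\tau\psi(v,b)$ if $b'\le\tau b$, and at most $K_\tau\psi(v,b')$ otherwise. Take $\tau$ small. ∎

## 3 Problem Formulation and Limitations of Lipschitz Controllers

The agents are described by

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$

where $(A,B)$ is stabilizable throughout.

**Assumption 2.** The leaders' inputs are measurable, and $|u_j(t)|\le\gamma$ for $j\in\mathcal R$.

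Let $x_f$ and $x_l$ stack the states of the followers and of the leaders. Following [4], the containment error is $\xi=x_f+(\mathcal L_1^{-1}\mathcal L_2\otimes I)x_l$. The distance from $x_i$ to the convex hull of the leaders is at most $|\xi_i|$. The relative state available to follower $i$ is $z_i=\sum_ja_{ij}(x_i-x_j)$. Since $z=(\mathcal L_1\otimes I)\xi$, we have

$$\max_i|\xi_i|\le H\max_i|z_i|,\qquad \dot z_i=Az_i+Bd_i,\qquad d_i:=\sum_ja_{ij}(u_i-u_j).\tag{2}$$

A bound holds *ultimately* if it holds after a time that is uniform over the admissible leader inputs and over bounded sets of initial errors.

For the lower bound we allow a wide class of controllers. Follower $i$ may have an internal state $q_i$ of any finite dimension. Put $X_i=(x_i,q_i)$ for followers and $X_j=x_j$ for leaders. *Local $\ell$-Lipschitz controllers* have the form

$$(u_i,\dot q_i)=f_i\big(t,\ (X_j)_{j=i\text{ or }a_{ij}>0}\big),$$

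where $f_i$ is continuous in $t$ and $\ell$-Lipschitz in the states for the norm $\max_j|X_j|$. The maps $f_i$ may differ between followers and may depend on the whole graph and on $\gamma$.

**Theorem 1.** Suppose that $A$ has a Jordan block of size $m'$ at an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. For every $\ell>0$, there are $c,D_0>0$, depending only on $A,B,\ell$, with the following property. Take any graph satisfying Assumption 1 with $D\ge D_0$, any local $\ell$-Lipschitz controllers, and any initial state in which the leaders coincide. Then some common leader input satisfying Assumption 2 gives

$$\limsup_{t\to\infty}\max_{i\in\mathcal F}\operatorname{dist}\big(x_i,\operatorname{co}\{x_j:j\in\mathcal R\}\big)\ge c\gamma D^{m'}e^{cD\operatorname{Re}\lambda}.\tag{3}$$

**Proof.** Let $\Lambda=|A|+(|B|+1)\ell$ and $T=D/(4\Lambda)$. Compare two solutions that agree at time $t_0$ and then have different admissible leader inputs. Let $g_n(t)$ be the largest norm of the difference between the two values of $X_i(t_0+t)$, over agents of depth at least $n$. Neighbors of these agents have depth at least $n-1$. Therefore

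$$g_0(t)\le2\gamma|B|t+\Lambda\int_0^tg_0,\qquad g_n(t)\le\Lambda\int_0^tg_{n-1}\quad(1\le n\le D).$$

Gronwall's inequality and $D!\ge(D/e)^D$ give

$$g_D(T)\le\frac{2\gamma|B|}{\Lambda}e^{\Lambda T}\frac{(\Lambda T)^D}{D!}\le\frac{2\gamma|B|}{\Lambda}\Big(\frac{e^{5/4}}4\Big)^D\le\frac{2\gamma|B|}{\Lambda}.\tag{4}$$

Choose a complex row vector $w$ with $w(A-\lambda I)^{m'}=0\ne w(A-\lambda I)^{m'-1}$. Stabilizability gives $w(A-\lambda I)^{m'-1}B\ne0$. Thus $|we^{At}B|\ge ct^{m'-1}e^{t\operatorname{Re}\lambda}$ for large $t$. Align an input $u^*$ of norm at most $\gamma$ with the real or the imaginary part of $we^{A(T-t)}B$. For large $T$, one of these two choices yields

$$\varrho:=\Big|\int_0^Te^{A(T-t)}Bu^*(t)\,dt\Big|\ge c\gamma T^{m'}e^{T\operatorname{Re}\lambda/2}.$$

On $[t_0,t_0+T]$, give all leaders the input $u^*(t-t_0)$, or give all of them its negative. The hull remains a single point, and its two possible final positions are $2\varrho$ apart. By (4), one of the signs leaves a follower of depth $D$ at distance at least $\varrho-\gamma|B|/\Lambda$ from that point. This is at least $\varrho/2$ if $D_0$ is large. Choosing such a sign on each successive interval of length $T$ proves (3). ∎

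**Remark 1.** Estimate (4) is a finite propagation speed bound in the style of Lieb and Robinson [16]. A related argument for discrete-time vehicle strings appears in [14]. The main work of this paper is to show that the resulting exponent is the true one.

We next consider a static controller $u_i=f(z_i)$ that is to be used on all graphs. Let $\mathcal K_M$ be the graph with one leader and $M$ followers, in which each follower gives weight $1/M$ to every other agent.

**Theorem 2.** Let $u_i=f(z_i)$ on $\mathcal K_M$, and let the leader's input be zero.

(i) If $A$ has an eigenvalue with positive real part and $f$ is globally Lipschitz, then for all large $M$ some solution has unbounded $\xi$.

(ii) If the agents are scalar triple integrators and $f$ is locally Lipschitz, then for all large $M$ the point $\xi=0$ is not a globally asymptotically stable equilibrium.

**Proof.** If all followers start at the same state, then $z_i=\xi_i/M$ has a common value $z$, and

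$$\dot z=Az+M^{-1}Bf(z).\tag{5}$$

(i) Choose $\mu>0$ such that $A-\mu I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. Solving Lyapunov equations on its stable and antistable subspaces gives a symmetric $X$, with a positive eigenvalue, such that $(A-\mu I)^TX+X(A-\mu I)\ge I$. For large $M$, it follows that $\frac d{dt}z^TXz\ge2\mu z^TXz$ whenever $|z|\ge1$. Every solution starting with $z^TXz>|X|$ is therefore unbounded.

(ii) We use the following facts about the Conley index [17]. A compact set is isolating if its maximal invariant subset lies in its interior. This property persists under small perturbations, and the index is constant along a continuous family of flows for which the set is isolating. The index of the empty set is a point. The index of a hyperbolic equilibrium with $k$ unstable directions is a pointed $k$-sphere. The index of an asymptotically stable equilibrium is disconnected, since its exit set can be taken empty.

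Put $g(q)=f(q,0,0)$. We may assume that $g$ vanishes exactly at zero, since otherwise the claim is immediate. After rescaling time, (5) becomes

$$q'''=f(q,M^{-1/3}q',M^{-2/3}q''),$$

which tends to $q'''=g(q)$ as $M\to\infty$.

For the limit equation, $E=q'q''-\int_0^qg$ satisfies $E'=(q'')^2$. A bounded complete solution on which $E$ is constant is therefore an equilibrium. Hence both limit sets of any bounded complete solution equal $\{0\}$. Then $E$ is constant on that solution, and the solution is zero. So the closed unit ball is isolating. This holds for every locally Lipschitz $g$ that vanishes exactly at zero.

Deform $g$ linearly to the function among $\pm q,\pm q^2$ that has the same signs. For $q$ and $-q$, the index is a sphere of dimension one or two, respectively. For $\pm q^2$, adding a small constant of the same sign removes all equilibria, and hence all bounded complete solutions, so the index is a point. In each case the index is connected, and it remains so for large $M$. If the origin were globally asymptotically stable, it would be the maximal invariant set in the ball, and the index would be disconnected. ∎

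**Remark 2.** Part (ii) shows that the scale fragility found in [10] for linear protocols also affects nonlinear static ones. Ultimate boundedness is thus the appropriate goal for a general theorem on static controllers.

## 4 Continuous State Feedback Containment Controllers

If $A$ is Hurwitz, then $u_i=0$ gives $|\xi_i|\le K\gamma$ in the limit on every graph. In view of Section 3, the remaining case is the following.

**Assumption 3.** The eigenvalues of $A$ lie in the closed left half-plane, and at least one lies on the imaginary axis. The largest Jordan block belonging to an eigenvalue on the imaginary axis has size $m$.

### 4.1 Design of the Static Controller

The real Jordan form gives coordinates $(\Pi z,\Pi_-z)$ with $\Pi A=(S+J)\Pi$ and $\Pi_-A=A_-\Pi_-$, where $A_-$ is Hurwitz. Group the entries of $\zeta=\Pi z$ by their position in the Jordan chains, as $\zeta=(\zeta^{(0)},\dots,\zeta^{(m-1)})$. Then $S=\operatorname{diag}(S_0,\dots,S_{m-1})$ is skew-symmetric, $(J\zeta)^{(0)}=0$, and

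$$(J\zeta)^{(k)}=E_k\zeta^{(k-1)},\qquad E_kE_k^T=I,\qquad S_kE_k=E_kS_{k-1}\qquad(k\ge1).$$

Here $E_k$ selects the chains of length greater than $k$. For a double integrator, $\zeta^{(0)}$ is the relative velocity and $\zeta^{(1)}$ is the relative position. Let $B_0$ be block $0$ of $\Pi B$. Since $(A,B)$ is stabilizable, $(S_0,B_0)$ is controllable.

**Lemma 3.** There are matrices $F$ and $Y$ such that $B_0F+S_0Y-YS_0=I$.

**Proof.** The map $Y\mapsto S_0Y-YS_0$ is skew-adjoint for the trace inner product. Its range is therefore the null space of the orthogonal projection onto its kernel. This projection is

$$\mathcal P(X)=\lim_{T\to\infty}\frac1T\int_0^Te^{S_0t}Xe^{-S_0t}dt.$$

The matrix $G=\mathcal P(B_0B_0^T)$ commutes with $S_0$. It is positive definite because $(S_0,B_0)$ is controllable and $e^{S_0t}$ is orthogonal. With $F=B_0^TG^{-1}$, we get $\mathcal P(I-B_0F)=0$. ∎

Fix an integer $s\ge1$ and put $w_k=1+ks$. Let $p\ge\max\{4,s+1\}$ be a common multiple of $2w_0,\dots,2w_{m-1}$. Write $\partial_k$ for the derivative with respect to $\zeta^{(k)}$, and define

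$$\langle\zeta\rangle=1+\sum_k|\zeta^{(k)}|^{1/w_k}.$$

Note that $\langle\zeta+\zeta'\rangle\le K(\langle\zeta\rangle+|\zeta'|)$.

**Lemma 4.** There are a $C^1$ function $W(\zeta)\ge0$ and a $C^1$ map $v(\zeta)$, both zero at the origin, such that

$$\nabla W\cdot S\zeta=0,\qquad \frac{\partial v}{\partial\zeta}S\zeta=S_0v,\qquad \partial_0W=\phi(v),\tag{6}$$

$$c\langle\zeta\rangle^p\le1+W\le K\langle\zeta\rangle^p,\quad |v|\le K\langle\zeta\rangle,\quad|\partial_kW|\le K\langle\zeta\rangle^{p-w_k},\quad|\partial_kv|\le K\langle\zeta\rangle^{1-w_k},\tag{7}$$

$$\nabla W\cdot J\zeta\le-c\langle\zeta\rangle^{p-s}+K|v|^{p-s}+K.\tag{8}$$

In particular, $v$ is globally Lipschitz.

**Proof.** Homogeneity refers to the dilation $\zeta^{(k)}\mapsto\tau^{w_k}\zeta^{(k)}$, $\tau>0$. Put

$$Z_k=(\zeta^{(k)},\dots,\zeta^{(m-1)}),\qquad p_k=p/w_k,\qquad\rho_k=\Big(\sum_{j\ge k}|\zeta^{(j)}|^{p_j}\Big)^{1/p}.$$

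Each $p_k$ is an even integer, so $\rho_k$ is smooth for $Z_k\ne0$. It has degree one. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

For $k=m-1,\dots,0$, we construct maps $\sigma_k(Z_k)$ of degree $w_k$, smooth for $Z_k\neq0$, with the following properties.

- (a) The function $V_k=\sum_{j\ge k}|\sigma_j|^{p_j}/p_j$ is positive definite in $Z_k$.
- (b) For $Z_k\ne0$, $|\partial_k\sigma_k-I|\le1/2$. Near each nonzero point at which $\sigma_k=0$, we have $\partial_k\sigma_k=I$.
- (c) The function $\Theta_k=\sum_{j>k}\partial_jV_k\cdot E_j\zeta^{(j-1)}$ is negative at each nonzero point at which $\sigma_k=0$.

Each $|\sigma_j|^{p_j}$ has degree $p$, which exceeds all the weights. It is therefore $C^1$ at $Z_j=0$ as well.

Start with $\sigma_{m-1}=\zeta^{(m-1)}$. Given $\sigma_k$ with $k\ge1$, let $\alpha_k=-g_k\rho_k^{-s}E_k^T\sigma_k$, where $g_k>0$ is a constant. This map has degree $w_{k-1}$. By (b), $\partial_kV_k\cdot\sigma_k\ge|\sigma_k|^{p_k}/2$, so

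$$\Theta_k+\partial_kV_k\cdot E_k\alpha_k\le\Theta_k-\tfrac12g_k\rho_k^{-s}|\sigma_k|^{p_k}.\tag{9}$$

Both terms on the right have degree $p-s$. By (c) and compactness of $\{\rho_k=1\}$, we can choose $g_k$ so large that the right side is negative for all $Z_k\ne0$. Next choose $G_k$ with $2\max|\chi'|\,|\alpha_k|\le G_k\rho_k^{w_{k-1}}$, and set

$$\sigma_{k-1}=\zeta^{(k-1)}-\chi\Big(\frac{|\zeta^{(k-1)}|}{G_k\rho_k^{w_{k-1}}}\Big)\alpha_k.\tag{10}$$

The last term is defined to be zero when $Z_k=0$. It vanishes near every point with $Z_k=0$ and $\zeta^{(k-1)}\ne0$. Hence $\sigma_{k-1}$ is smooth off the origin, and (a) holds. The choice of $G_k$ gives the first part of (b).

At a nonzero point with $\sigma_{k-1}=0$, we have $Z_k\ne0$ and $|\zeta^{(k-1)}|\le|\alpha_k|\le G_k\rho_k^{w_{k-1}}/2$, because $\max|\chi'|\ge1$. So the cutoff equals one nearby. This completes (b), and it shows that $\zeta^{(k-1)}=\alpha_k$ at that point. The gradient of $|\sigma_{k-1}|^{p_{k-1}}$ vanishes there, so $\Theta_{k-1}$ equals the left side of (9). This proves (c).

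Now put $\bar v=\phi^{-1}(\partial_0V_0)$, where $\partial_0V_0=|\sigma_0|^{p-2}(\partial_0\sigma_0)^T\sigma_0$. By (b), $\bar v$ has the same zeros as $\sigma_0$, and it equals $\sigma_0$ near each nonzero one. Since $\phi^{-1}$ is smooth off zero, $\bar v$ is smooth for $\zeta\ne0$. It has degree one. Property (c) and compactness give

$$\nabla V_0\cdot J\zeta=\Theta_0\le-c\rho_0^{p-s}+K|\bar v|^{p-s}.$$

Finally, define

$$W=\int_0^{V_0}(1-\chi(\tau))^{p-1}d\tau,\qquad v=(1-\chi(V_0))\,\bar v.$$

These are $C^1$, and $\partial_0W=\phi(v)$. Under $\zeta\mapsto e^{St}\zeta$, each $\rho_k$ is unchanged and, by induction, $\sigma_k\mapsto e^{S_kt}\sigma_k$. Thus $W$ is unchanged and $v\mapsto e^{S_0t}v$, which gives the rest of (6). Bounds (7) and (8) follow from homogeneity on $\{V_0\ge2\}$ and from compactness on $\{V_0\le2\}$. ∎

The proposed controller is

$$u_i=-\varepsilon\kappa F\,v(\Pi z_i/\kappa),\qquad i\in\mathcal F,\tag{11}$$

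where $\varepsilon>0$ is a coupling gain and $\kappa>0$ is an arbitrary scale. It is $C^1$, and its global Lipschitz constant is at most $K\varepsilon$ for every $\kappa$.

**Remark 3.** Inequality (8) says that an agent falls short of passivity only by a term of order $|v|^{p-s}$. The graph will be shown to supply dissipation of order $|v|^p/H$, which dominates once $|v|^s$ is large compared with $H$. So the amplitude of $z_i$ does the job of an adaptive gain. The construction builds on homogeneous backstepping [18]. The cutoff in (10) is what makes $v$ Lipschitz while keeping $\partial_0W=\phi(v)$ exact. Slowing the feedback at large amplitudes is familiar from control with saturation [19, 20], and offsetting a shortage of passivity by the coupling appears in [21].

### 4.2 Ultimate Bounds on All Graphs

**Theorem 3.** Suppose that Assumption 3 holds, and let $\delta>0$. Choose $s$, and then $p$, so large that

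$$\frac p{p-s}\Big(m-1+\frac1s\Big)\le m-1+\delta,\tag{12}$$

and put $\beta=pw_{m-1}/(p-s)$. There is $\varepsilon_0>0$, depending only on $A,B,s,p$, such that the following holds for all $\varepsilon\in(0,\varepsilon_0]$ and $\kappa>0$. For every graph and all leader inputs satisfying Assumptions 1 and 2, the controller (11) ultimately gives, for all $i\in\mathcal F$,

$$|\xi_i|\le K_\varepsilon\,\kappa(1+\gamma/\kappa)^\beta H^{m+\delta},\qquad|u_i|\le K_\varepsilon\,\kappa(1+\gamma/\kappa)^\beta H^{\delta}.\tag{13}$$

If $\xi(0)=0$, then (13) holds for all $t\ge0$.

**Proof.** Dividing all states and inputs by $\kappa$, we may take $\kappa=1$. Let $\varepsilon\le1$. Solutions exist for all time because the closed loop is globally Lipschitz. Differential relations below hold almost everywhere.

For use in Section 5, Steps 1–3 treat the more general inputs $u_i=-\varepsilon Fv_i$, where

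$$v_i=v(\Pi\hat z_i),\qquad\hat z_i=z_i+e_i,\qquad|\dot{\hat z}_i-A\hat z_i|\le K(|d_i|+|e_i|).\tag{14}$$

By (2), the controller (11) is the case $e_i=0$.

Merge the leaders into one node $0$, with $a_{i0}=\sum_{j\in\mathcal R}a_{ij}$. Every signal indexed by the followers is given the value zero at node $0$. Then $(\mathcal L_1g)_i=\sum_{j=0}^Ma_{ij}(g_i-g_j)$ for any such signal $g$. Define

$$\Delta_i=(\mathcal L_1v)_i,\qquad\bar u_i=\sum_{j\in\mathcal R}a_{ij}u_j,\qquad b_i=\varepsilon|\Delta_i|+a_{i0}\gamma+|e_i|.$$

Thus $d_i=-\varepsilon F\Delta_i-\bar u_i$, $|\bar u_i|\le a_{i0}\gamma$, and $|d_i|\le Kb_i$.

*Step 1: an averaging change of variables.* Let $\eta_i$ be obtained from $\Pi z_i$ by adding $\varepsilon Y\Delta_i$ to block $0$, and put $\tilde v_i=v(\eta_i)$. Then

$$|\eta_i-\Pi\hat z_i|+|\tilde v_i-v_i|\le K(\varepsilon|\Delta_i|+|e_i|)\le Kb_i.\tag{15}$$

Let $r_i=\dot v_i-S_0v_i$. By (7), $|\frac{\partial v}{\partial\zeta}J\zeta|\le K\langle\zeta\rangle^{1-s}$. Together with (6), this gives

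$$|r_i|\le K\big(\langle\Pi\hat z_i\rangle^{1-s}+|\dot{\hat z}_i-A\hat z_i|\big).\tag{16}$$

We have $|v_i|\le K\langle\Pi\hat z_i\rangle$ and $\langle\Pi\hat z_i\rangle\le K(\langle\eta_i\rangle+b_i)$. Consequently,

$$\psi(v_i,|r_i|)\le K\big[\langle\Pi\hat z_i\rangle^{p-s}+\psi(v_i,b_i)\big]\le K\big[\langle\eta_i\rangle^{p-s}+\psi(v_i,b_i)\big].\tag{17}$$

Since $\dot\Delta_i=S_0\Delta_i+(\mathcal L_1r)_i$, Lemma 3 yields $\dot\eta_i=(S+J)\eta_i+\omega_i$, where

$$\omega_i^{(0)}=-\varepsilon\Delta_i+\varepsilon Y(\mathcal L_1r)_i-B_0\bar u_i,\qquad|\omega_i^{(n)}|\le Kb_i\quad(n\ge1).\tag{18}$$

*Step 2: dissipation supplied by the graph.* Fix $k\in\mathcal F$ and take $\pi,\nu$ from Lemma 1. On the nodes $0,\dots,M$, define $\mu_{ij}=\pi_ia_{ij}$ for $i\ge1$, $\mu_{0j}=\nu_j$ for $j\geq1$, and $\mu_{00}=0$. The identity $\nu=\mathcal L_1^T\pi$ says that

$$\sum_j\mu_{ij}=\sum_j\mu_{ji}\tag{19}$$

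at every follower, and hence also at node $0$. At a follower $i$, these sums are at most $\pi_i$. Introduce

$$\mathcal D=\sum_{i,j=0}^M\mu_{ij}\psi(v_i,|v_i-v_j|),\qquad\mathcal Y=\sum_{i\in\mathcal F}\pi_i\langle\eta_i\rangle^{p-s},$$

$$\mathcal B=\sum_{i\in\mathcal F}\pi_i\psi(v_i,b_i),\qquad\mathcal E=\sum_{i\in\mathcal F}\pi_i\psi(v_i,|e_i|).$$

Lemma 2(a) and (19) give

$$\sum_i\pi_i\phi(v_i)\cdot\Delta_i=\sum_{i,j}\mu_{ij}\phi(v_i)\cdot(v_i-v_j)\ge c\mathcal D.\tag{20}$$

Using, respectively, the convexity of $\psi$, the terms of $\mathcal D$ with $j=0$, and the terms with $i=0$, we get

$$\sum_i\pi_i\psi(v_i,|\Delta_i|)\le\mathcal D,\qquad\sum_i\pi_ia_{i0}|v_i|^p\le\mathcal D,\qquad\frac1{2H}\sum_i\pi_i|v_i|^p\le\mathcal D.\tag{21}$$

Put $\Gamma=(1+\gamma)^pH^{p/s}$, so that $H(1+\gamma^p)\le\Gamma$. Young's inequality gives $\psi(v_i,a_{i0}\gamma)\le a_{i0}(\varepsilon^2|v_i|^p+K_\varepsilon\gamma^p)$. Hence (21) implies

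$$\sum_i\pi_i\psi(v_i,|d_i|)\le K\varepsilon^2\mathcal D+K_\varepsilon\Gamma,\qquad\mathcal B\le K\varepsilon^2\mathcal D+K\mathcal E+K_\varepsilon\Gamma.\tag{22}$$

*Step 3: the Lyapunov inequality.* Let $\mathcal W_k=\sum_i\pi_iW(\eta_i)$. From (6), (7) and (18), $\dot{\mathcal W}_k\le T_1+\dots+T_5$, where

$$T_1=\sum_i\pi_i\nabla W(\eta_i)\cdot J\eta_i,\qquad T_2=-\varepsilon\sum_i\pi_i\phi(\tilde v_i)\cdot\Delta_i,\qquad T_3=\varepsilon\sum_i\pi_i\phi(\tilde v_i)\cdot Y(\mathcal L_1r)_i,$$

$$T_4=K\gamma\sum_i\pi_ia_{i0}|\tilde v_i|^{p-1},\qquad T_5=K\sum_i\pi_i\langle\eta_i\rangle^{p-1-s}b_i.$$

Let $\theta\in(0,1)$. By (15) and Young's inequality,

$$K|\tilde v_i|^{p-s}\le\frac{\theta\varepsilon}{2H}|v_i|^p+Kb_i^p+K_{\theta,\varepsilon}H^{(p-s)/s}.$$

Thus (8), (21) and $\sum_i\pi_i\le2H$ give

$$T_1\le-c\mathcal Y+\theta\varepsilon\mathcal D+K\mathcal B+K_{\theta,\varepsilon}\Gamma.$$

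In $T_2$, replace $\tilde v_i$ by $v_i$ and bound the difference by Lemma 2(b). With (15), (20) and (21), this gives

$$T_2\le-(c-\theta)\varepsilon\mathcal D+K_\theta\mathcal B.$$

For $T_3$, summation by parts using (19) yields

$$T_3=\varepsilon\sum_{i,j}\mu_{ij}\big(\phi(\tilde v_j)-\phi(\tilde v_i)\big)\cdot Yr_j.$$

Both $\tilde v_i$ and $\tilde v_j$ lie within $Kh_{ij}$ of $v_j$, where $h_{ij}=|v_i-v_j|+b_i+b_j$. By Lemma 2(b), each inner product is at most $\theta\psi(v_j,h_{ij})+K_\theta\psi(v_j,|r_j|)$. Considering the largest of the three summands of $h_{ij}$, and using $|v_j|\le|v_i|+h_{ij}$, we find

$$\psi(v_j,h_{ij})\le K\big[\psi(v_i,|v_i-v_j|)+\psi(v_i,b_i)+\psi(v_j,b_j)\big].$$

Therefore (17) and (19) give

$$T_3\le K\theta\varepsilon\mathcal D+K_\theta\varepsilon(\mathcal Y+\mathcal B).$$

Young's inequality, (15) and (21) also give

$$T_4\le\theta\varepsilon(\mathcal D+\mathcal B)+K_{\theta,\varepsilon}\Gamma,\qquad T_5\le\theta\mathcal Y+K_\theta\mathcal B.$$

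Adding the five estimates and using (22), we obtain

$$\dot{\mathcal W}_k\le-(c-\theta-K_\theta\varepsilon)\mathcal Y-(c-K\theta-K_\theta\varepsilon)\varepsilon\mathcal D+K_\theta\mathcal E+K_{\theta,\varepsilon}\Gamma.$$

Fix $\theta$ small, and then $\varepsilon_0$ small. Neither choice involves the graph. For $\varepsilon\le\varepsilon_0$,

$$\dot{\mathcal W}_k\le-c\mathcal Y-c\varepsilon\mathcal D+K\mathcal E+K_\varepsilon\Gamma.\tag{23}$$

*Step 4: from weighted sums to individual followers.* Let $R(t)=\max_i(\langle\eta_i\rangle+|e_i|)$. By (7) and (15), $\max_i|v_i|\le KR+K\varepsilon\max_i|v_i|$. After reducing $\varepsilon_0$, this gives $\max_i|v_i|\le KR$. Now let $e_i=0$. Then (7), (23) and Lemma 1 give, for all $k\in\mathcal F$,

$$\mathcal W_k\le KHR^p,\qquad R^p\le K\big(1+\max_j\mathcal W_j\big),\qquad\dot{\mathcal W}_k\le-cR^{-s}\mathcal W_k+K_\varepsilon\Gamma.\tag{24}$$

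If $R\le\bar R$ on $[t_0,t]$, it follows that

$$R(t)^p\le Ke^{-c\bar R^{-s}(t-t_0)}\max_k\mathcal W_k(t_0)+K_\varepsilon\Gamma\bar R^s.\tag{25}$$

Take $t_0=0$, and let $\bar R$ be the maximum of $R$ on an arbitrary interval $[0,t_1]$. Since $p>s$, (25) bounds $\bar R$ in terms of $R(0),H,\gamma,\varepsilon$, independently of $t_1$. If $\xi(0)=0$, all $\mathcal W_k(0)$ vanish, so $R^{p-s}\le K_\varepsilon\Gamma$ for all time.

In general, suppose that $R\le\bar R$ on $[t_0,\infty)$. After a delay determined by $\bar R$, $H$ and $\varepsilon$, (25) gives $R^p\le2K_\varepsilon\Gamma\bar R^s$. This halves the bound $\bar R$ whenever $\bar R^{p-s}\ge2^{p+1}K_\varepsilon\Gamma$. After finitely many halvings, we ultimately have

$$R\le R_*:=K_\varepsilon\Gamma^{1/(p-s)}.$$

Enlarging the constant, we may assume $R_*\ge1+\gamma$. Then $|u_i|+|d_i|\le KR_*$ and $|\Pi z_i|\le KR_*^{w_{m-1}}$. The component $\Pi_-z_i$ obeys a Hurwitz linear system driven by $d_i$. It is therefore at most $KR_*$ ultimately, and for all time if $\xi(0)=0$.

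By (12), $R_*^{w_{m-1}}\le K_\varepsilon(1+\gamma)^\beta H^{m-1+\delta}$ and $R_*\le K_\varepsilon(1+\gamma)^\beta H^\delta$. Now (2) gives (13). ∎

**Corollary 1.** (i) For stabilizable $(A,B)$, the following statements are equivalent.

- The matrix $A$ has no eigenvalue with positive real part.
- One globally Lipschitz controller $u_i=f(z_i)$ keeps $\xi$ bounded for all graphs satisfying Assumption 1, all bounded leader inputs and all initial states.

(ii) Suppose that Assumption 3 holds, and fix $\ell,\delta,\gamma>0$. For a graph satisfying Assumption 1, consider the supremum of the left side of (3) over initial states and admissible leader inputs. Let $E^*$ be the infimum of this quantity over local $\ell$-Lipschitz controllers. For every such graph with $D\ge D_0$,

$$c_\ell\,\gamma D^m\le E^*\le K_{\ell,\delta}\,\gamma D^{m+\delta}.$$

**Proof.** Part (i) follows from Theorems 2(i) and 3, with $f=0$ in the Hurwitz case. The lower bound in (ii) is Theorem 1. For the upper bound, let each follower form $z_i$ from one neighbor of smaller depth, with weight one. The resulting graph has $H=D$. Apply Theorem 3 with $\kappa=\gamma$, and with $\varepsilon$ small enough for (11) to be $\ell$-Lipschitz. ∎

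**Remark 4.** Boundedness under (11) requires no knowledge of $\gamma$. Knowing $\gamma$ only permits the choice $\kappa=\gamma$, which makes (13) linear in $\gamma$. Likewise, the upper bound in Corollary 1(ii) uses knowledge of the graph only to select a neighbor. Without that knowledge, (11) gives $H^{m+\delta}$. Since $H=D$ on directed paths, no bound valid on all graphs with a fixed Lipschitz constant can have an exponent of $H$ below $m$.

## 5 Continuous Output Feedback Containment Controllers

Suppose now that follower $i$ measures only $\sum_ja_{ij}(y_i-y_j)=Cz_i$. Choose $L$ such that $A+LC$ is Hurwitz, and consider

$$\dot{\hat z}_i=A\hat z_i+L\Big(C\hat z_i-\sum_ja_{ij}(y_i-y_j)\Big),\qquad u_i=-\varepsilon\kappa F\,v(\Pi\hat z_i/\kappa).\tag{26}$$

This is a stable linear filter followed by the static map of Section 4. The estimation error need not converge, because the neighbors' inputs are unknown. The next proof shows that the dissipation $\mathcal D$ absorbs its effect.

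**Theorem 4.** Suppose that Assumption 3 holds and $(A,C)$ is detectable. Then the conclusions of Theorem 3 hold for the controller (26), with $\varepsilon_0$ and the constants depending also on $C$ and $L$. The initial errors now include $\hat z_i(0)-z_i(0)$. The bounds hold for all $t\ge0$ if $\xi(0)=0$ and all $\hat z_i(0)=0$.

**Proof.** Again take $\kappa=1$. The error $e_i=\hat z_i-z_i$ satisfies

$$\dot e_i=(A+LC)e_i-Bd_i,\qquad\dot{\hat z}_i-A\hat z_i=LCe_i.$$

Hence (14) holds, and (22) and (23) are available. By (16), $|r_i|\le K(1+|e_i|)$.

Let $P>0$ solve $(A+LC)^TP+P(A+LC)=-2I$, and put $Q_i=e_i^TPe_i$. Then $\dot Q_i\le-|e_i|^2+K|d_i|^2$, and Young's inequality gives

$$\frac d{dt}Q_i^{p/2}\le-c|e_i|^p+K|d_i|^p.$$

Since $S_0$ is skew-symmetric,

$$\frac d{dt}\big(|v_i|^{p-2}Q_i\big)\le-|v_i|^{p-2}|e_i|^2+K|v_i|^{p-2}|d_i|^2+K|v_i|^{p-3}(1+|e_i|)|e_i|^2.$$

The last term is at most $\frac12|v_i|^{p-2}|e_i|^2+K(1+|e_i|^p)$. For a sufficiently large constant $K_1$, the function $U_i=|v_i|^{p-2}Q_i+K_1Q_i^{p/2}$ therefore satisfies

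$$\dot U_i\le-c\,\psi(v_i,|e_i|)+K\psi(v_i,|d_i|)+K.$$

Moreover, $U_i$ is comparable to $\psi(v_i,|e_i|)$. Summing with the weights $\pi_i$ and using (22), we obtain

$$\frac d{dt}\sum_i\pi_iU_i\le-c\mathcal E+K\varepsilon^2\mathcal D+K_\varepsilon\Gamma.\tag{27}$$

Let $\mathcal V_k=\mathcal W_k+K_2\sum_i\pi_iU_i$. Choose $K_2$, independently of $\varepsilon$, so that the negative term from (27) dominates $K\mathcal E$ in (23). Then reduce $\varepsilon_0$ so that $c\varepsilon\mathcal D$ dominates $K_2K\varepsilon^2\mathcal D$. This gives

$$\dot{\mathcal V}_k\le-c(\mathcal Y+\mathcal E)+K_\varepsilon\Gamma.$$

As before, $\max_i|v_i|\le KR$. Since $\mathcal V_k\le KR^s(\mathcal Y+\mathcal E)$ and $U_k\ge c|e_k|^p$, all three inequalities in (24) hold with $\mathcal V_k$ in place of $\mathcal W_k$. The rest of Step 4 applies unchanged. ∎

**Remark 5.** In the observer-based controller of [4], agents measure their own outputs, leaders run observers, and estimates are exchanged. None of this is needed in (26). The communication-free protocol of [6] requires minimum phase and relative degree one, which are not needed here either. Those designs allow exponentially unstable agents and arbitrarily small tolerances, by letting the gains grow. Theorem 1 shows that, with a fixed Lipschitz constant, the former cost an error exponential in the depth, and a small containment error is unattainable on deep graphs.

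## 6 An Example

Consider $M$ double integrators on a directed path with unit weights, so that $m=2$ and $H=D=M$. Let $q_i$ be the position of follower $i$ relative to its predecessor.

Under the linear law $u_i=-k_1q_i-k_2\dot q_i$ with $k_1,k_2>0$, each follower multiplies the amplitude of a sinusoid of frequency $\sqrt{k_1}$ by $(1+k_1/k_2^2)^{1/2}$. Both the error and the control effort therefore grow exponentially in $M$.

For the controller (11), we have $F=1$, and we may take $Y=0$, $g_1=1$ and $\kappa=1$. Choose $s=9$ and $p=100$. Then

$$\sigma_0=\dot q+\chi\Big(\frac{|\dot q|}{G_1|q|^{1/10}}\Big)\operatorname{sgn}(q)|q|^{1/10},\qquad\bar v=\sigma_0\Big(\frac{\partial\sigma_0}{\partial\dot q}\Big)^{1/99}.$$

Outside a bounded set, the control is

$$u_i=\begin{cases}-\varepsilon\big(\dot q_i+\operatorname{sgn}(q_i)|q_i|^{1/10}\big),&|\dot q_i|\le G_1|q_i|^{1/10},\\-\varepsilon\dot q_i,&|\dot q_i|\ge2G_1|q_i|^{1/10},\end{cases}$$

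with a smooth transition in between. For a sufficiently small $\varepsilon$, independent of $M$, and any fixed $\gamma>0$, Theorem 3 gives ultimate errors $O(M^{2.23})$ and inputs $O(M^{0.13})$. By Theorem 1, no local controllers with a fixed Lipschitz constant achieve a worst-case error $o(M^2)$. The same controller, without retuning, gives $O(H^{2.23})$ on every graph satisfying Assumption 1.

## 7 Conclusion

For stabilizable linear agents on fixed, leader-rooted directed graphs with normalized weights, one static Lipschitz controller achieves bounded containment error on all graphs exactly when the agents have no exponentially unstable mode. Under a gain bound, the optimal growth exponent of the error is then the size of the largest Jordan block on the imaginary axis. This exponent can be approached arbitrarily closely without adaptation or communication, and from relative outputs if the agents are detectable.

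The controller depends on $\delta$. The admissible gain $\varepsilon_0$ and the constants come from compactness arguments and have not been optimized. It remains open whether a graph-independent controller can attain $\delta=0$, and what the exponent is under switching graphs or measurement noise.
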